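\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\newcommand{\e}{\epsilon}
\newcommand{\bt}{\overline{\boldsymbol\theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A short proof of the detection boundary\\ for sparse additive functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the detection of a sparse additive function with Sobolev components in Gaussian white noise. Gayraud and Ingster found the minimax detection boundary, with its exact constant in the high sparsity case, and showed that a Higher-Criticism type test attains it adaptively. We give a short, self-contained proof of their three theorems. All the lower bounds follow from one non-asymptotic inequality, proved without truncation, conditioning or tail estimates, and they need no restriction on the growth of the dimension. The upper bounds rest on one explicit change of variance and cover the original and the extended alternatives at once.
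\end{abstract}

\tableofcontents

\section{Introduction}

Inference about a function of many variables is hopeless unless the function has some structure. Two structural assumptions are often combined: the function is a sum of univariate terms, and only a few of these terms are present. This paper is about the smallest size at which such a function can be detected.

The observation is
\begin{equation}\label{model}
dX(t)=f(t)\,dt+\e\,dW(t),\qquad t\in[0,1]^d,
\end{equation}
where $dW$ is Gaussian white noise and $\e>0$. Fix a smoothness $\tau>0$ and a sparsity index $b\in(0,1)$, and put $K=\lfloor d^{1-b}\rfloor$. We test
\begin{equation}\label{problem}
H_0:\ f=\mathrm{const}\qquad\text{against}\qquad
H_1:\ f(t)=\mathrm{const}+\sum_{j=1}^d\xi_jf_j(t_j).
\end{equation}
Under $H_1$ the unknown $\xi_j\in\{0,1\}$ sum to $K$. Each $f_j$ is periodic with mean zero, has Sobolev semi-norm of order $\tau$ at most $1$, and satisfies $\|f_j\|_2\ge r_\e$. Two questions arise: {\it how small can $r_\e$ be if the hypotheses are to remain distinguishable, and which tests work down to that level?}

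For sparse Gaussian vectors the answers are due to Ingster \cite{I97} and to Donoho and Jin \cite{DJ}. Ingster and Lepski \cite{IL} found the rates in a functional multichannel model. Gayraud and Ingster \cite{GI} solved problem \eqref{problem}. They showed that the vector boundary persists, with its exact constant when $b>1/2$, once the amplitude of the vector is replaced by the value $a(r_\e)$ of an extremal problem. A matrix version was studied in \cite{BG}. Kotekal and Gao \cite{KG} obtained non-asymptotic rates for general function spaces, but not exact constants.

The proofs in \cite{GI} take about eighteen pages. The lower bound starts from a Bernoulli prior, which must be conditioned and compared with a prior having exactly $K$ active components. The likelihood ratio is then truncated, and tail bounds are derived under three measures. The upper bound uses a central limit theorem under tilted measures, and an optimization lemma is added for the extended alternatives. A more systematic route to such boundaries goes through the Hellinger distance \cite{CW,Di,Ko}. It requires a large deviation principle, or a similar asymptotic description, for the log-likelihood ratio. It also concerns a simple i.i.d.\ mixture alternative, so the fixed number of active components and the uniformity over the Sobolev ball would still have to be dealt with.

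Our contribution is a proof of Theorems 5.1, 5.2 and 6.1 of \cite{GI} that needs none of these steps. It has three ingredients.
\begin{itemize}
\item We place exactly one active component in each of $K$ blocks. Jensen's inequality bounds the Kullback divergence by the $p$-th moment, $1<p\le2$, of the likelihood ratio of one component.
\item That moment is at most $\exp(p(p-1)a^2(r_\e)/2)$, which is its value for a Gaussian shift of size $a(r_\e)$. There is no error term. Choosing $p$ gives the lower bound for every $b$.
\item For the upper bound, the only delicate tail estimate comes from slightly inflating the noise variances. Averaging then shows that a fixed fraction of the active components is strong enough, even under the extended alternatives.
\end{itemize}
The tests are those of \cite{GI}. Two misprints in the original statements are corrected in Remarks \ref{rem:const} and \ref{rem:or}.

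Several of the tools are borrowed. The block prior is standard in sparse estimation \cite[Chapter 8]{Jo}. The Jensen step and the passage to a $p$-th moment come from information theory; see Hayashi \cite{Ha} and Hou and Kramer \cite[(9)]{HK}. Bounding a probability from below by relative entropy is a classical large deviation device \cite{DS}. The extremal sequence goes back to Ermakov \cite{Er} (see also \cite{IS}), and its use with random signs is as in \cite{GI}. We know of no earlier statement of the moment bound, Lemma \ref{lem:cosh}. Its proof differentiates in the signal-to-noise ratio, in the spirit of \cite{GSV}.

Section \ref{sec:vec} recalls the vector boundary. Section \ref{sec:seq} passes to sequence space, and Section \ref{sec:ext} solves the extremal problem. The theorems are stated in Sections \ref{sec:main} and \ref{sec:extended} and proved in Section \ref{sec:proofs}.

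\section{The boundary in the vector model}\label{sec:vec}

Suppose that $K$ of $d$ independent unit-variance Gaussian variables have mean $a>0$ and the others have mean zero. Write $T_d=\sqrt{\log d}$. By \cite{I97,DJ}, the critical amplitude for detection has order $d^{b-1/2}$ when $b\le1/2$. When $b>1/2$ it is asymptotic to $\varphi(b)T_d$, and the informative coordinates are those above $u(b)T_d$, where
\begin{equation}\label{phi}
\varphi(b)=\begin{cases}\sqrt{2b-1},&1/2<b\le3/4,\\ \sqrt2\,(1-\sqrt{1-b}),&3/4<b\le1,\end{cases}
\qquad u(b)=\min\{2\varphi(b),\sqrt2\}.
\end{equation}

We shall not use these results, only two identities. For $b\in(1/2,1)$ put $\varphi=\varphi(b)$, $u=u(b)$ and $p=u/\varphi$. Then $1<p\le2$ and
\begin{align}
1-b-\tfrac12(u-\varphi)^2&=\tfrac12-\tfrac14u^2\ \ge0,\label{idU}\\
pb-1&=\tfrac12p(p-1)\varphi^2.\label{idL}
\end{align}
Indeed, if $b\le3/4$, then $p=2$ and both identities say that $\varphi^2=2b-1$. If $b>3/4$, put $s=\sqrt{1-b}<1/2$. Then $p=1/(1-s)$, both sides of \eqref{idU} vanish, and both sides of \eqref{idL} equal $s$.

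\section{Transformation of the testing problem}\label{sec:seq}

Let $(\phi_k)_{k\in\mathbb Z}$ be the real Fourier basis of $L_2([0,1])$, with $\phi_0=1$. Integrating $\phi_k(t_j)$ against \eqref{model} gives
\begin{equation}\label{seq}
x_{j,k}=\xi_j\theta_{j,k}+\e\,\eta_{j,k},\qquad 1\le j\le d,\quad k\in\mathbb Z\setminus\{0\},
\end{equation}
where $\theta_j=(\theta_{j,k})_k$ are the coefficients of $f_j$ and the $\eta_{j,k}$ are i.i.d.\ $\mathcal N(0,1)$. These statistics do not depend on the constants in \eqref{problem}, and they are sufficient when the two constants are equal and known. Hence both upper and lower bounds may be proved in model \eqref{seq}. (If $k=0$ is kept in \eqref{seq}, as in the notation of \cite{GI}, all proofs below are unchanged.) We call $(x_{j,k})_k$ the $j$-th row, and call it active if $\xi_j=1$.

Put
\[
\Theta(\tau,r)=\Big\{\theta:\ \sum_k|2\pi k|^{2\tau}\theta_k^2\le1,\ \ \sum_k\theta_k^2\ge r^2\Big\}.
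\]
The alternative $\Theta_d(\tau,r_\e,b)$ consists of the arrays $\bt=(\xi_j\theta_j)_{j\le d}$ with $\sum_j\xi_j=K$ and $\theta_j\in\Theta(\tau,r_\e)$. The null hypothesis is $\bt=0$. The error probabilities of a test $\psi$, and the minimax total error, are
\[
\omega(\psi)=\E_0\psi,\qquad
\beta(\psi,\Theta)=\sup_{\bt\in\Theta}\E_{\bt}(1-\psi),\qquad
\gamma=\inf_\psi\big\{\omega(\psi)+\beta(\psi,\Theta_d(\tau,r_\e,b))\big\}.
\]
Unless stated otherwise, limits are taken as $\e\to0$ and $d\to\infty$.

\section{Extremal problem}\label{sec:ext}

The role of the amplitude is played by $a(r)\ge0$, where
\begin{equation}\label{a}
a^2(r)=\frac1{2\e^4}\inf_{\theta\in\Theta(\tau,r)}\sum_k\theta_k^4 .
\end{equation}
A minimizer $\theta^\star=\theta^\star(r)$ defines weights $w_k(r)=(\theta_k^\star)^2/(2\e^2a(r))$, which satisfy $\sum_kw_k^2(r)=1/2$. Neither $\e^2a(r)$ nor $w(r)$ depends on $\e$, and $a$ is nondecreasing. The next lemma is known \cite{Er,IS,GI}; we verify it directly.

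\begin{lemma}\label{lem:ext}
For all small $r>0$, problem \eqref{a} has a finitely supported minimizer, unique up to signs, and
\begin{equation}\label{mean}
\e^{-2}\sum_kw_k(r)\theta_k^2\ge B^2a(r)\qquad\text{for all }B\ge1,\ \theta\in\Theta(\tau,Br).
\end{equation}
As $r\to0$, with $c_1(\tau)=\pi(2\tau+1)(4\tau+1)^{-1-1/(2\tau)}$,
\begin{equation}\label{asym}
a^2(r)\sim c_1(\tau)\,\e^{-4}r^{4+1/\tau},\qquad \max_kw_k(r)=O\big(r^{1/(2\tau)}\big).
\end{equation}
\end{lemma}

\begin{proof}
For real $m\ge2$ let $\zeta_k=(1-|k/m|^{2\tau})_+$ and $S_i=\sum_k\zeta_k^i$. As $m\to\infty$, Riemann sums give $S_1\sim4\tau m/(2\tau+1)$ and $S_2/S_1\to4\tau/(4\tau+1)$. Put $(\theta_k^\star)^2=r^2\zeta_k/S_1$. Then $\sum_k(\theta^\star_k)^2=r^2$ and
\[
\sum_k|2\pi k|^{2\tau}(\theta_k^\star)^2=r^2(2\pi m)^{2\tau}(1-S_2/S_1).
\]
By continuity, for small $r$ we can choose $m$ to make this equal to $1$. Then $(2\pi m)^{2\tau}\sim(4\tau+1)r^{-2}$ as $r\to0$.

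We have $\zeta_k\ge1-|k/m|^{2\tau}$, with equality on the support of $\theta^\star$. So for $\theta\in\Theta(\tau,Br)$,
\[
\sum_k\zeta_k\theta_k^2\ge B^2r^2-(2\pi m)^{-2\tau}\ge B^2\big(r^2-(2\pi m)^{-2\tau}\big)=B^2\sum_k\zeta_k(\theta_k^\star)^2 .
\]
Equivalently, $\sum_k(\theta_k^\star)^2\theta_k^2\ge B^2\sum_k(\theta_k^\star)^4$. Taking $B=1$ and applying the Cauchy--Schwarz inequality shows that $\theta^\star$ is the minimizer, unique up to signs. For general $B$ the inequality is \eqref{mean}. Finally, $2\e^4a^2(r)=r^4S_2/S_1^2$ and $w_k(r)=\zeta_k/\sqrt{2S_2}$, which gives \eqref{asym}.
\end{proof}

\begin{remark}\label{rem:const}
The expression for $c_1(\tau)$ in \cite[(4.9)]{GI} is misprinted: at $\tau=1/2$ it gives $4\pi/9$ instead of $2\pi/9$. The arguments of \cite{GI} use $a(r)$ as the value of \eqref{a}, and so do we.
\end{remark}

\section{Main results}\label{sec:main}

For each $b$, a critical radius $r_\e^\star(b)$ is specified below. The tests of \cite{GI} are built from the row statistics
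\[
t_{j,b}=\sum_kw_k\big(r_\e^\star(b)\big)\big((x_{j,k}/\e)^2-1\big),\qquad 1\le j\le d.
\]

\subsection{Moderate sparsity}

For $b\le1/2$ choose $r^\star_\e(b)$ with $a(r_\e^\star(b))\asymp d^{b-1/2}$. By \eqref{asym} this means $r_\e^\star(b)\asymp(\e^4d^{2b-1})^{\tau/(4\tau+1)}$. Let $z_\alpha$ be the $(1-\alpha)$-quantile of $\mathcal N(0,1)$, and put
\[
t_b=d^{-1/2}\sum_{j=1}^dt_{j,b},\qquad \psi_\alpha^{\chi^2}=\I\{t_b>z_\alpha\}.
\]

\begin{theorem}[{\cite[Theorem 5.1]{GI}}]\label{th:mod}
Let $b\in(0,1/2]$ and $r_\e\to0$.
\begin{itemize}
\item[(i)] Lower bound. If $a(r_\e)d^{1/2-b}\to0$, then $\gamma\to1$. If $a(r_\e)d^{1/2-b}$ is bounded, then $\liminf\gamma>0$.
\item[(ii)] Upper bound. For each $\alpha\in(0,1)$, $\omega(\psi_\alpha^{\chi^2})\to\alpha$. If $a(r_\e)d^{1/2-b}\to\infty$, then $\beta(\psi_\alpha^{\chi^2},\Theta_d(\tau,r_\e,b))\to0$.
\end{itemize}
\end{theorem}

\subsection{High sparsity}

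The upper bound for $b>1/2$ uses the condition
\begin{equation}\label{growth}
\log d=o\big(\e^{-2/(2\tau+1)}\big).
\end{equation}
Under it, choose radii with $a(r_\e^\star(b))\sim\varphi(b)T_d$ uniformly in $b\in(1/2,1]$. By \eqref{asym} this means
\begin{equation}\label{rate}
r_\e^\star(b)\sim\big(\e^4\varphi^2(b)T_d^2/c_1(\tau)\big)^{\tau/(4\tau+1)}.
\end{equation}
Take integers $N\to\infty$ with $N=o(T_d)$. For $1\le l\le N$ put $b_l=1/2+l/(2N)$, $u_l=u(b_l)$ and
\[
Z_l=\sum_{j=1}^d\I\{t_{j,b_l}>u_lT_d\},\qquad
q_l=\P_0(t_{1,b_l}>u_lT_d),\qquad
L_l=\frac{Z_l-dq_l}{\sqrt{dq_l(1-q_l)}} .
\]
Fix $D>\sqrt2$ and $C>1/4$, and let $H\sim(\log d)^C$. Define
\[
\psi^L=\I\Big\{\max_{l\le N-1}L_l>H\Big\},\qquad
\psi^{\max}=\I\Big\{\max_{j\le d,\ l\le N}t_{j,b_l}>DT_d\Big\},\qquad
\psi^{HC}=\max(\psi^L,\psi^{\max}).
\]

\begin{theorem}[{\cite[Theorem 5.2]{GI}}]\label{th:high}
Let $b\in(1/2,1)$ and $r_\e\to0$.
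\begin{itemize}
\item[(i)] Lower bound. If $\limsup a(r_\e)/T_d<\varphi(b)$, or more generally if $a^2(r_\e)-\varphi^2(b)T_d^2\to-\infty$, then $\gamma\to1$.
\item[(ii)] Upper bound. Assume \eqref{growth}. Then $\omega(\psi^{HC})\to0$. If $\liminf a(r_\e)/T_d>\varphi(b)$, then $\beta(\psi^{HC},\Theta_d(\tau,r_\e,b))\to0$.
\end{itemize}
\end{theorem}

Thus \eqref{rate} is the sharp separation rate under \eqref{growth}. Part (i) is slightly stronger than in \cite{GI}, where \eqref{growth} is assumed and only the first hypothesis is treated.

\begin{remark}\label{rem:or}
In \cite[(5.10)]{GI}, $\psi^{HC}$ is written as the product $\psi^L\psi^{\max}$, but the test analysed in the proof there is the maximum. The maximum is the correct reading, since Remark \ref{rem:product} shows that (ii) fails for the product.
\end{remark}

\begin{remark}[Adaptation]
The test $\psi^{HC}$ does not depend on $b$. Our proof of (ii) uses only that $K=d^{1-b+o(1)}$. Passing to subsequences along which the sparsity index converges therefore shows that (ii) is uniform over $b$ in compact subsets of $(1/2,1)$.
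\end{remark}

\section{Extended problem}\label{sec:extended}

Smoothness and separation can also be imposed on the whole signal. Let $\Theta_d^{ext}$ be the set of arrays $\bt=(\xi_j\theta_j)_{j\le d}$ such that
\[
\sum_j\xi_j=K,\qquad \sum_{j,k}\xi_j|2\pi k|^{2\tau}\theta_{j,k}^2\le K,\qquad \sum_{j,k}\xi_j\theta_{j,k}^2\ge Kr_\e^2 .
\]
This is the class $\Theta^{ext}_d(\tau,K^{1/2},K^{1/2}r_\e,b)$ of \cite{GI}. It contains $\Theta_d(\tau,r_\e,b)$, so the lower bounds apply to it.

\begin{theorem}[{\cite[Theorem 6.1]{GI}}]\label{th:ext}
Part (ii) of Theorem \ref{th:mod} and part (ii) of Theorem \ref{th:high} remain true with $\Theta_d^{ext}$ in place of $\Theta_d(\tau,r_\e,b)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We use the divergence $\KL(Q\|P)=\E_Q\log(dQ/dP)$, which is additive over products, and two standard inequalities. For every event $A$,
\begin{align}
Q(A)\log\frac1{P(A)}&\le\KL(Q\|P)+\log2,\label{ent}\\
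|Q(A)-P(A)|&\le\big(1-e^{-\KL(Q\|P)}\big)^{1/2}.\label{BH}
\end{align}
The first holds because restricting to the partition $\{A,A^c\}$ does not increase the divergence, and binary entropy is at most $\log2$. The second is the Bretagnolle--Huber inequality \cite[Section 2.4]{Ts}.

\subsection{Properties of test statistics}

Consider one row and drop the index $j$. Let $w_k\ge0$ be finitely supported weights with $\sum_kw_k^2=1/2$. Write
\[
y_k=x_k/\e,\qquad \nu_k=\theta_k/\e,\qquad t=\sum_kw_k(y_k^2-1),\qquad \mu=\sum_kw_k\nu_k^2,\qquad \bar w=\max_kw_k<1 .
\]
For $h\ge0$, let $Q_h$ be the law under which the $y_k$ are independent $\mathcal N(\nu_k,1+2hw_k)$. Thus $Q_0=\P_\theta$. The square of a $\mathcal N(\nu,\sigma^2)$ variable has mean $\nu^2+\sigma^2$ and variance $2\sigma^4+4\sigma^2\nu^2$, so
\begin{equation}\label{mom}
\E_{Q_h}t=\mu+h,\qquad \Var_{Q_h}t\le(1+2h\bar w)^2(1+4\bar w\mu).
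\end{equation}
Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
\begin{equation}\label{cost}
\KL(Q_h\|\P_\theta)=\frac12\sum_k\big(2hw_k-\log(1+2hw_k)\big)\le\frac{h^2}2 .
\end{equation}

\begin{proposition}\label{prop:tail}
Suppose that $\bar wT_d\to0$, and fix $M,\delta>0$. The following bounds hold uniformly in $\theta$ and in $0\le c\le u\le M$.
\begin{itemize}
\item[(i)] If $\mu\le cT_d$, then $\P_\theta(t>uT_d)\le d^{-(u-c)^2/2+o(1)}$.
\item[(ii)] If $(c+\delta)T_d\le\mu\le MT_d$, then $\P_\theta(t>uT_d)\ge d^{-(u-c)^2/2+o(1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $h=(u-c)T_d$ and $A=\{t>uT_d\}$, and note that $h\bar w\to0$.

(i) Using $-x-\frac12\log(1-2x)\le x^2/(1-2x)$ for $0\le x<1/2$, we get
\[
\log\E_\theta e^{ht}=\sum_k\Big(\frac{hw_k\nu_k^2}{1-2hw_k}-hw_k-\frac12\log(1-2hw_k)\Big)\le\frac{hcT_d+h^2/2}{1-2h\bar w}.
\]
Markov's inequality gives $\log\P_\theta(A)\le-h^2/2+o(T_d^2)$.

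(ii) By \eqref{mom}, under $Q_h$ the statistic $t$ has mean at least $(u+\delta)T_d$ and bounded variance. So $Q_h(A)\to1$ by Chebyshev's inequality. Now \eqref{ent} and \eqref{cost} give
\[
-\log\P_\theta(A)\le\frac{h^2/2+\log2}{Q_h(A)}=\frac{h^2}2+o(T_d^2).\qedhere
\]
\end{proof}

\subsection{Upper bound}

We bound the type II errors uniformly over $\Theta_d^{ext}$. This proves Theorem \ref{th:ext} together with part (ii) of the other two theorems.

Let $\bt\in\Theta_d^{ext}$ and $r^\star\le r_\e$. Let $\mu_j=\xi_j\e^{-2}\sum_kw_k(r^\star)\theta_{j,k}^2$ be the mean of the $j$-th row statistic with weights $w(r^\star)$. The sequence with entries $(K^{-1}\sum_j\xi_j\theta_{j,k}^2)^{1/2}$ belongs to $\Theta(\tau,r_\e)$. Hence \eqref{mean} gives
\begin{equation}\label{avg}
\frac1K\sum_{j}\mu_j\ge(r_\e/r^\star)^2a(r^\star).
\end{equation}

\begin{proof}[Proof for moderate sparsity]
{\bf Type I error.} Under $\P_0$, $t_b$ is the sum of the independent centered variables $d^{-1/2}w_k(\eta_{j,k}^2-1)$. Their variances sum to $1$ and their fourth moments sum to $O(1/d)$. By Lyapunov's theorem, $\omega(\psi_\alpha^{\chi^2})\to\alpha$.

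{\bf Type II error.} Take $r^\star=r_\e^\star(b)$. The hypothesis and \eqref{asym} give $r_\e/r^\star\to\infty$. Since $d^{-1/2}Ka(r^\star)\asymp1$, \eqref{avg} shows that $\E_{\bt}t_b=d^{-1/2}\sum_j\mu_j\to\infty$ uniformly. By \eqref{mom} with $h=0$, $\Var_{\bt}t_b\le1+4\E_{\bt}t_b$. Chebyshev's inequality gives $\P_{\bt}(t_b\le z_\alpha)\to0$ uniformly.
\end{proof}

\begin{proof}[Proof for high sparsity]
By \eqref{asym}, \eqref{rate} and \eqref{growth},
\[
T_d\max_{l,k}w_k\big(r_\e^\star(b_l)\big)=O\Big(\big(\e^2(\log d)^{2\tau+1}\big)^{1/(4\tau+1)}\Big)\to0 .
\]
So Proposition \ref{prop:tail} applies uniformly over the grid.

{\bf Type I error.} Each $L_l$ has mean $0$ and variance $1$ under $\P_0$. By Chebyshev's inequality and Proposition \ref{prop:tail}(i) with $c=0$,
\[
\omega(\psi^{HC})\le NH^{-2}+Nd^{\,1-D^2/2+o(1)}\to0 .
\]

{\bf Type II error.} Write $\varphi=\varphi(b)$ and $u=u(b)$. Choose $l\le N-1$ with $b_l$ nearest to $b$, and take $r^\star=r_\e^\star(b_l)$. Then $u_l\to u$ and $a(r^\star)\sim\varphi T_d$, and \eqref{asym} gives $\liminf r_\e/r^\star>1$. By \eqref{avg} there are constants $c\in(\varphi,u)$ and $\delta>0$ such that eventually
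\begin{equation}\label{avg2}
\sum_j\mu_j\ge K(c+2\delta)T_d\qquad\text{for all }\bt\in\Theta_d^{ext}.
\end{equation}

Suppose first that some $\mu_j$ exceeds $2DT_d$. By \eqref{mom} and Chebyshev's inequality,
\[
\P_{\bt}(\psi^{\max}=0)\le\P_{\bt}(t_{j,b_l}\le\mu_j/2)\le4(1+4\mu_j)/\mu_j^2=O(1/T_d).
\]

Suppose now that all $\mu_j\le2DT_d$. The active rows with $\mu_j<(c+\delta)T_d$ contribute at most $K(c+\delta)T_d$ to \eqref{avg2}. So at least $\delta K/(2D)$ rows have $\mu_j\ge(c+\delta)T_d$. Proposition \ref{prop:tail}(ii) applies to each of them, and part (i) gives $q_l\le d^{-u^2/2+o(1)}$. Inactive rows contribute nothing to $\Delta=\E_{\bt}Z_l-dq_l$. Since $0<c<u$,
\[
\Delta\ge\frac{\delta K}{2D}\,d^{-(u-c)^2/2+o(1)}-Kq_l\ge d^{\,1-b-(u-c)^2/2+o(1)},
\qquad \sqrt{dq_l}\le d^{\,1/2-u^2/4+o(1)}.
\]
As $\varphi<c<u$, identity \eqref{idU} shows that both $\Delta$ and $\Delta/\sqrt{dq_l}$ grow at least like a positive power of $d$. In particular $H\sqrt{dq_l}\le\Delta/2$ eventually. Since $Z_l$ is a sum of independent indicators, $\Var_{\bt}Z_l\le\E_{\bt}Z_l=dq_l+\Delta$. Therefore
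\[
\P_{\bt}(\psi^L=0)\le\P_{\bt}(Z_l-dq_l\le\Delta/2)\le\frac{4(dq_l+\Delta)}{\Delta^2}\to0 .
\]
In both cases the bound is uniform in $\bt$.
\end{proof}

\begin{remark}\label{rem:product}
Since $\varphi(b)\le\sqrt2-\sqrt{2(1-b)}$, we can choose $\varphi(b)<c'<c<D-\sqrt{2(1-b)}$. Let $a(r_\e)\sim c'T_d$, and let every active row have coefficients $\theta^\star(r_\e)$. By the Cauchy--Schwarz inequality, every $t_{j,b_l}$ has mean at most $a(r_\e)$, which is eventually below $cT_d$. By Proposition \ref{prop:tail}(i), $\psi^{\max}$ rejects with probability at most $N\big(Kd^{-(D-c)^2/2}+d^{1-D^2/2}\big)d^{o(1)}\to0$. So the product $\psi^L\psi^{\max}$ does not attain the boundary.
\end{remark}

\subsection{Lower bound}

The lower bound needs one fact about Gaussian integrals, which is proved in Section \ref{sec:app}.

\begin{lemma}\label{lem:cosh}
If $\eta\sim\mathcal N(0,1)$, $z\in\mathbb R$ and $1\le p\le2$, then
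\[
\E\big(e^{-z^2/2}\cosh(z\eta)\big)^p\le e^{p(p-1)z^4/4}.
\]
\end{lemma}

\begin{proposition}\label{prop:low}
Let $r_\e$ be small enough for Lemma \ref{lem:ext} to apply, and put $a=a(r_\e)$ and $n=\lfloor d/K\rfloor$. For all $d$, $\e$ and $p\in(1,2]$,
\[
\gamma\ge1-\sqrt{1-e^{-I}},\qquad\text{where}\quad
I=K\min\Big\{\frac{e^{a^2}-1}{n},\ \frac{e^{p(p-1)a^2/2}}{(p-1)\,n^{p-1}}\Big\}.
\]
\end{proposition}

\begin{proof}
{\sc Prior.} Fix $K$ disjoint blocks of $n$ rows. Independently in each block, choose one row uniformly and give it the coefficients $\pm\theta_k^\star(r_\e)$ with independent fair signs. All other rows are inactive. This prior is supported on $\Theta_d(\tau,r_\e,b)$. If $Q$ is the resulting law of the data, then $\gamma\ge1-\sup_A|Q(A)-\P_0(A)|$. By \eqref{BH}, it suffices to show that $\KL(Q\|\P_0)\le I$.

{\sc Likelihood ratios.} Put $z_k=\theta_k^\star(r_\e)/\e$, so that $\sum_kz_k^4=2a^2$. If row $j$ is chosen, its likelihood ratio is
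\[
\Lambda_j=\prod_ke^{-z_k^2/2}\cosh(z_kx_{j,k}/\e).
\]
Under $\P_0$ the $\Lambda_j$ are i.i.d.\ with mean $1$, and Lemma \ref{lem:cosh} gives
\begin{equation}\label{pmom}
\E_0\Lambda_1^p\le e^{p(p-1)a^2/2},\qquad 1\le p\le2 .
\end{equation}
The blocks are independent under both laws, and the block $\{1,\dots,n\}$ has likelihood ratio $\bar\Lambda=(\Lambda_1+\dots+\Lambda_n)/n$. By symmetry, and then by Jensen's inequality conditionally on $\Lambda_1$,
\[
\frac1K\KL(Q\|\P_0)=\E_0\big[\bar\Lambda\log\bar\Lambda\big]=\E_0\big[\Lambda_1\log\bar\Lambda\big]
\le\E_0\Big[\Lambda_1\log\Big(1+\frac{\Lambda_1-1}n\Big)\Big].
\]
The last logarithm is at most $(\Lambda_1-1)/n$. It is also at most $(\Lambda_1/n)^{p-1}/(p-1)$, because $s\log(1+x)\le\log(1+x^s)\le x^s$ for $x\ge0$ and $0<s\le1$. Together with \eqref{pmom}, these two bounds give $\KL(Q\|\P_0)\le I$.
\end{proof}

In the next two proofs we use $K\sim d^{1-b}$ and $n\sim d^b$.

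\begin{proof}[Proof of Theorem \ref{th:mod}(i)]
Since $b\le1/2$, either hypothesis implies that $a$ is bounded. Hence $I=O(a^2d^{1-2b})$. Under the first hypothesis $I\to0$, so $\gamma\to1$. Under the second $I$ is bounded, so $\liminf\gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}(i)]
Take $p=u(b)/\varphi(b)$. Since $K/n^{p-1}\sim d^{1-pb}$, identity \eqref{idL} gives
\[
I=O\Big(\exp\Big\{\frac{p(p-1)}2\big(a^2-\varphi^2(b)T_d^2\big)\Big\}\Big)\to0 .
\]
Hence $\gamma\to1$.
\end{proof}

\subsection{Appendix: proof of Lemma \ref{lem:cosh}}\label{sec:app}

For $v\ge0$ and real $s$, let $Y=\cosh(\sqrt v\,\eta)$ and $F_s(v)=\E Y^s$. The function $g=\cosh^p$ and its derivatives grow at most exponentially, so Gaussian integration by parts gives $\frac{d}{dv}\E g(\sqrt v\,\eta)=\frac12\E g''(\sqrt v\,\eta)$. Since $g''=p^2\cosh^p-p(p-1)\cosh^{p-2}$,
\[
F_p'=\frac{p^2}2F_p-\frac{p(p-1)}2F_{p-2}.
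\]
Let $\tilde Y$ be an independent copy of $Y$. Since $p\le2$, we have $(Y^{p-2}-\tilde Y^{p-2})(Y^2-\tilde Y^2)\le0$. Taking expectations gives $F_p\le F_{p-2}F_2$. Hence
\[
\frac{F_{p-2}(v)}{F_p(v)}\ge\frac1{F_2(v)}=\frac2{1+e^{2v}}=1-\tanh v\ge1-v .
\]
It follows that $(\log F_p)'(v)\le p/2+p(p-1)v/2$. As $F_p(0)=1$, integrating over $[0,z^2]$ gives $\log F_p(z^2)\le pz^2/2+p(p-1)z^4/4$, which is the claim. \qed

\end{document}
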